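\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Submodular Hypergraphs: Short Proofs of the Cheeger Inequalities and the Nodal Domain Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the $k$-way Cheeger inequalities of Li and Milenkovic for $p$-Laplacians of submodular hypergraphs. Each of the two inequalities comes down to one application of H\"older's inequality. The proof does not separate homogeneous from general weights, and it gives in all cases the sharper constants that Li and Milenkovic obtained in the homogeneous case. We also reprove their nodal domain theorem. One computation with explicit test vectors bounds the numbers of both strong and weak nodal domains, without a deformation theorem.
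\end{abstract}

\section{Introduction}

Spectral clustering is justified by two kinds of results. Cheeger inequalities compare Laplacian eigenvalues with the conductance of the best clusters, and nodal domain theorems bound the number of clusters that the signs of an eigenvector can produce. For the linear graph Laplacian, the nodal domain theorem was proved by Davies et al.~\cite{DGLS}, and Daneshgar et al.~\cite{DHJ} used nodal domains to bound multiway Cheeger constants. For the graph $p$-Laplacian, Amghibech~\cite{Am} treated the second eigenvalue. Tudisco and Hein~\cite{TH} and, for $p=1$, Chang et al.~\cite{CSZ} treated the higher ones.

Li and Milenkovic~\cite{LM} extended this theory to hypergraphs in which the cost of splitting a hyperedge is a symmetric submodular function. Their main result compares the $k$-th variational eigenvalue of the $p$-Laplacian with the multiway Cheeger constants. Its proof uses an estimate on the whole span of the nodal pieces of an eigenvector. That estimate needs an order property of subgradients, a classification of the hyperedges and an auxiliary scalar inequality. Both Cheeger bounds are then proved a second time, with better constants, for homogeneous hypergraphs. Their bound on weak nodal domains follows~\cite{TH}: a deformation theorem supplies a second eigenvector, which is compared with the first by a case analysis on adjacent domains.

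We simplify these arguments in three ways. First, a subgradient of a hyperedge has $\ell_1$-norm at most $2$, whatever the size of the hyperedge. This gives the upper Cheeger bound at once. Second, for the lower bound we test the eigenvalue equation on one nodal domain at a time, and we regard the cut weights of a hyperedge as a probability density on thresholds. No estimate on a span and no auxiliary scalar lemma are needed. Both steps give the homogeneous constants for all weights, so the second pair of proofs disappears. Third, in the nodal domain theorem we let the test vectors be \emph{nonzero on the zeros of the eigenvector}. The usual Rayleigh quotient estimate then becomes strict, and the weak bound follows directly from the min-max formula. This shortens the argument of~\cite{TH} even for graphs.

Beyond elementary convexity, the proofs use two classical facts: the Lov\'asz extension is the support function of the base polytope, and the Borsuk--Ulam theorem. No result of~\cite{LM} is used.

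\subsection{Other related works}

The overall plan is the traditional one~\cite{DHJ,TH,LM}: indicator vectors for the upper bound, and level sets inside nodal domains for the lower bound. Testing the eigenvalue equation with the $p$-th powers of the coefficients of a test vector is also known~\cite{TH,GLZ}. Our bound on the $p$-th moment of a threshold is the trapezoid estimate that Friedman and Tillich~\cite[Section~2.4]{FT} use on the edges of a graph. On a single edge, this estimate and H\"older's inequality amount to Amghibech's scalar inequality~\cite{Am}; see also~\cite{KM}. In the linear case, Lin~\cite{Lin} recently approached weak nodal domains through congruent quotient matrices, keeping track of the components of the zero set as well as the strong domains.

Yoshida~\cite{Yo} proved a Cheeger inequality for submodular transformations with $p=2$. Jost and Zhang~\cite{JZ} developed a general spectral theory that includes $p$-Laplacians generated by Lov\'asz extensions. Zhang derived Cheeger inequalities from monotonicity in $p$, for graphs in~\cite{Zh1} and for Choquet-type extensions in~\cite{Zh2}. Our contribution is the direct proof. We claim no priority for the constants, which these general theories may also yield.

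Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the theorems. The proofs are in the Appendix. Appendices~\ref{app:prelim} and~\ref{app:cheeger} alone prove the Cheeger inequalities.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Submodular Hypergraphs}

A \emph{submodular hypergraph} $G$ has a vertex set $V=[N]$ with weights $\mu_v>0$, and a nonempty set $E$ of hyperedges, each with at least two vertices. A hyperedge $e$ carries a number $\vartheta_e>0$ and a function $w_e:2^e\to[0,1]$ such that, for all $S,S'\subseteq e$,
\[
w_e(\emptyset)=0,\qquad w_e(S)=w_e(e\setminus S),\qquad w_e(S)+w_e(S')\ge w_e(S\cup S')+w_e(S\cap S').
\]
The hypergraph is \emph{homogeneous} if every $w_e$ equals $1$ on all nonempty proper subsets of $e$. For $S\subseteq V$ we write $\bar S=V\setminus S$ and $w_e(S)=w_e(S\cap e)$. Put
\[
\vol(S)=\sum_{v\in S}\mu_v,\quad \vol(\partial S)=\sum_{e}\vartheta_ew_e(S),\quad
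\tau=\max_{v}\frac1{\mu_v}\sum_{e\ni v}\vartheta_e,\quad \zeta(E)=\max_e|e|.
\]
We call $G$ \emph{connected} if $\vol(\partial S)>0$ whenever $\emptyset\ne S\ne V$. The conductance and the $k$-way Cheeger constant are
\[
c(S)=\frac{\vol(\partial S)}{\min\{\vol(S),\vol(\bar S)\}},\qquad h_k=\min_{S_1,\dots,S_k}\ \max_{i\in[k]}c(S_i),
\]
where the $S_i$ are nonempty and pairwise disjoint. We set $c(V)=0$, so that $h_1=0$; see Appendix~\ref{app:conv}.

\subsection{Background on Submodular Functions}

For $x,y\in\R^N$, write $y(S)=\sum_{v\in S}y_v$ and $\{x>t\}=\{v:x_v>t\}$. The \emph{Lov\'asz extension} and the \emph{base polytope} of $w_e$ are
\begin{gather}
f_e(x)=\int_{-\infty}^{\infty}w_e(\{x>t\})\,dt,\label{eq:coarea}\\
\cB_e=\{y\in\R^N:\ y(V)=0,\ y(S)\le w_e(S)\text{ for all }S\subseteq V\}.\notag
\end{gather}
By the theorem of Edmonds and Lov\'asz~\cite{Lo,Ba}, $f_e(x)=\max_{y\in\cB_e}\langle y,x\rangle$. As for any support function, the subdifferential $\nabla f_e(x)$ is the set of maximizers.

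If $y\in\cB_e$, then $-y(S)=y(\bar S)\le w_e(\bar S)=w_e(S)$. Hence
\begin{equation}\label{eq:base}
|y(S)|\le w_e(S),\qquad \sum_v|y_v|=2\,y(\{y>0\})\le2 .
\end{equation}
In particular, $\cB_e=-\cB_e$, so $f_e$ is a seminorm. Moreover, $y$ vanishes outside $e$ and sums to zero. Thus $\langle y,z\rangle$ and $f_e(z)$ depend only on the restriction of $z$ to $e$, and do not change when a constant is added to $z$.

\section{$p$-Laplacians and their spectra}\label{sec:main}

Fix $p\ge1$, with the convention $0^0=1$, and put
\[
Q_p(x)=\sum_e\vartheta_ef_e(x)^p,\qquad \|x\|^p=\sum_v\mu_v|x_v|^p .
\]
The $p$-Laplacian is the set-valued map $\triangle_p(x)=\sum_e\vartheta_ef_e(x)^{p-1}\nabla f_e(x)$. We state its eigenvalue equation in weak form, with $\sgn(0)=[-1,1]$.

\begin{definition}
A pair $(\lambda,x)$ with $x\neq0$ is an \emph{eigenpair} of $\triangle_p$ if there are $y_e\in\nabla f_e(x)$ and $g_v\in|x_v|^{p-1}\sgn(x_v)$ such that
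\begin{equation}\label{eq:eig}
\sum_e\vartheta_ef_e(x)^{p-1}\langle y_e,z\rangle=\lambda\sum_v\mu_vg_vz_v\qquad\text{for all }z\in\R^N.
\end{equation}
\end{definition}

Taking $z=x$ shows that $\lambda\ge0$. The \emph{variational eigenvalues} $\lambda_1^{(p)}\le\dots\le\lambda_N^{(p)}$ are
\[
\lambda_k^{(p)}=\inf_{X}\ \max_{x\in X}Q_p(x).
\]
Here $X$ ranges over the closed symmetric subsets of $\{\|x\|=1\}$ of Krasnoselski genus at least $k$, that is, the nonempty ones with no odd continuous map to $\R^{k-1}\setminus\{0\}$. The Borsuk--Ulam theorem says that the unit sphere of a $k$-dimensional space has no such map. Therefore
\begin{equation}\label{eq:minmax}
\lambda_k^{(p)}\le\max\{Q_p(z):z\in W,\ \|z\|=1\}\qquad\text{for every subspace $W$ of dimension $k$.}
\end{equation}
This inequality and their ordering are all that we use about the numbers $\lambda_k^{(p)}$.

\subsection{Discrete Nodal Domain Theorem}

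\begin{definition}
Call two vertices adjacent if some hyperedge contains both. The positive and negative \emph{strong nodal domains} of $x$ are the connected components of $\{x>0\}$ and of $\{x<0\}$, respectively. The positive and negative \emph{weak nodal domains} are those of $\{x\ge0\}$ and of $\{x\le0\}$.
\end{definition}

For either kind of domain, a hyperedge meets at most one positive and at most one negative domain. In~\cite{LM}, decomposable hyperedges are split before the domains are formed. Appendix~\ref{app:conv} shows that the same proofs cover that convention.

\begin{theorem}\label{thm:nodal}
Let $(\lambda,x)$ be an eigenpair of $\triangle_p$.
\begin{itemize}
\item[1)] If $p\ge1$ and $x$ has $m$ strong nodal domains, then $\lambda_m^{(p)}\le\lambda$.
\item[2)] If $p>1$, $G$ is connected and $x$ has $m\ge2$ weak nodal domains, then $\lambda_{m-1}^{(p)}<\lambda$.
\end{itemize}
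\end{theorem}

Suppose that $p>1$, that $G$ is connected, and that $\lambda=\lambda_j^{(p)}$ exactly for $k\le j\le k+r-1$. Then $x$ has at most $k+r-1$ strong nodal domains by 1), and at most $k$ weak ones by 2). This is the nodal domain theorem of~\cite{LM}.

\subsection{Higher-Order Cheeger Inequalities}

\begin{theorem}\label{thm:cheeger}
Let $G$ be any submodular hypergraph, let $p\ge1$ and $k\in[N]$, and let $x$ be an eigenvector for $\lambda_k^{(p)}$ with $m$ strong nodal domains. Then
\[
\Big(\frac2\tau\Big)^{p-1}\Big(\frac{h_m}p\Big)^p\ \le\ \lambda_k^{(p)}\ \le\ 2^{p-1}h_k .
\]
\end{theorem}

For homogeneous hypergraphs, this is the statement in~\cite{LM}. For general weights, the statement there is
\[
\Big(\frac1\tau\Big)^{p-1}\Big(\frac{h_m}p\Big)^p\le\lambda_k^{(p)}\le\big(\min\{\zeta(E),k\}\big)^{p-1}h_k .
\]
It follows from Theorem~\ref{thm:cheeger}, because $\min\{\zeta(E),k\}\ge2$ for $k\ge2$, and $h_1=0$.

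\newpage
\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Preliminary Proofs}\label{app:prelim}

Given $\delta\ge0$, cut a vector $x$ coordinatewise at the heights $\pm\delta$:
\[
x^+=\max\{x-\delta,0\},\qquad x^-=\min\{x+\delta,0\},\qquad x^0=x-x^+-x^- .
\]
The Cheeger inequalities need only $\delta=0$, in which case $x^0=0$.

\begin{lemma}\label{lem:slice}
We have $f_e(x)=f_e(x^+)+f_e(x^0)+f_e(x^-)$. If $y\in\nabla f_e(x)$, then $\langle y,x^j\rangle=f_e(x^j)$ for each $j\in\{+,0,-\}$.
\end{lemma}

\begin{proof}
The first claim is the integral~\eqref{eq:coarea} split at $\pm\delta$. The three inequalities $\langle y,x^j\rangle\le f_e(x^j)$ therefore add up to the equality $\langle y,x\rangle=f_e(x)$, so each of them is an equality.
\end{proof}

We will also use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\Big(\sum_js_jt_j\Big)^p\le\Big(\sum_js_j\Big)^{p-1}\sum_js_jt_j^p\qquad(s_j,t_j\ge0).
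\end{equation}

\section{Proof of Theorem~\ref{thm:nodal}}\label{app:nodal}

Let $D_1,\dots,D_m$ be the domains in question. Put $\delta=0$ in the strong case and $\delta=\min\{|x_v|:x_v\ne0\}$ in the weak case. Define a linear map $T:\R^m\to\R^N$ as follows.
\begin{itemize}
\item If $x_v\ne0$, then $v$ lies in exactly one domain $D_i$. Set $(T\alpha)_v=\alpha_ix_v$.
\item If $x_v=0$, set $(T\alpha)_v=0$ in the strong case. In the weak case $v$ lies in one positive domain $D_i$ and one negative domain $D_j$, and we set $(T\alpha)_v=\delta(\alpha_i-\alpha_j)/2$.
\end{itemize}

Fix $\alpha$ and a hyperedge $e$. Let $a$ and $b$ be the coefficients $\alpha_i$ of the positive and the negative domain that meet $e$, with value $0$ if there is no such domain. Checking the cases $x_v>0$, $x_v=0$ and $x_v<0$ gives
\begin{equation}\label{eq:local}
T\alpha=a\,x^++\frac{a+b}2\,x^0+b\,x^-+\frac{a-b}2\,\delta\one\qquad\text{on }e.
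\end{equation}
Write $F_j=f_e(x^j)$ and $\tilde\alpha=(|\alpha_i|^p)_{i\in[m]}$. Since $F_++F_0+F_-=f_e(x)$, the triangle inequality for $f_e$, inequality~\eqref{eq:holder} and the convexity of $|t|^p$ give
\begin{align}
f_e(T\alpha)^p&\le f_e(x)^{p-1}\Big(|a|^pF_++\Big|\frac{a+b}2\Big|^pF_0+|b|^pF_-\Big)\notag\\
&\le f_e(x)^{p-1}\Big(|a|^pF_++\frac{|a|^p+|b|^p}2F_0+|b|^pF_-\Big)
=f_e(x)^{p-1}\langle y_e,T\tilde\alpha\rangle.\label{eq:mid}
\end{align}
The last equality is~\eqref{eq:local} for $\tilde\alpha$, combined with Lemma~\ref{lem:slice}. Multiply by $\vartheta_e$, sum over $e$, and use~\eqref{eq:eig} with $z=T\tilde\alpha$. The zeros of $x$ contribute nothing to the right side of~\eqref{eq:eig}, since there $z_v=0$ in the strong case and $g_v=0$ in the weak case. Thus
\begin{equation}\label{eq:ray}
Q_p(T\alpha)\le\lambda\sum_{v:\,x_v\ne0}\mu_v|(T\alpha)_v|^p\le\lambda\|T\alpha\|^p .
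\end{equation}

\textbf{Strong nodal domains.} Here $T$ is injective, so~\eqref{eq:minmax} and~\eqref{eq:ray} give $\lambda_m^{(p)}\le\lambda$.

\textbf{Weak nodal domains.} We claim that $Q_p(T\alpha)=\lambda\|T\alpha\|^p$ only for constant $\alpha$. By strict convexity in~\eqref{eq:mid}, equality forces $|a-b|F_0=0$ for every hyperedge. Let $\beta_v$ and $\beta'_v$ both be the coefficient of the domain containing $v$, where at a zero of $x$ we use the positive domain for $\beta$ and the negative one for $\beta'$. Then
\[
f_e(\beta)+f_e(\beta')=|a-b|\,\big(w_e(\{x\ge0\})+w_e(\{x>0\})\big)=|a-b|F_0/\delta=0
\]
for every $e$. By~\eqref{eq:coarea} and connectivity, $\beta$ and $\beta'$ are constant. They agree wherever $x_v\ne0$, and every $\alpha_i$ is an entry of one of them. This proves the claim.

Hence $Q_p(T\alpha)<\lambda\|T\alpha\|^p$ for every nonzero $\alpha$ in the hyperplane $H=\{\alpha:\sum_i\alpha_i=0\}$. In particular, $T$ is injective on $H$. The maximum in~\eqref{eq:minmax} for $W=T(H)$ is attained, so $\lambda_{m-1}^{(p)}<\lambda$.\qed

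\section{Proof of Theorem~\ref{thm:cheeger}}\label{app:cheeger}

\subsection{The Upper Bound}

Let $S_1,\dots,S_k$ attain $h_k$, and let $z=\sum_i\alpha_i\one_{S_i}$. For $y\in\nabla f_e(z)$, inequalities~\eqref{eq:holder} and~\eqref{eq:base} give
\[
f_e(z)^p=\Big(\sum_i\alpha_i\,y(S_i)\Big)^p\le\Big(\sum_i|y(S_i)|\Big)^{p-1}\sum_i|\alpha_i|^p|y(S_i)|\le2^{p-1}\sum_i|\alpha_i|^pw_e(S_i).
\]
Since $\vol(\partial S_i)\le h_k\vol(S_i)$, summing with the weights $\vartheta_e$ yields $Q_p(z)\le2^{p-1}h_k\|z\|^p$. These vectors $z$ form a $k$-dimensional space, so~\eqref{eq:minmax} gives $\lambda_k^{(p)}\le2^{p-1}h_k$.

\subsection{The Lower Bound}

Put $\lambda=\lambda_k^{(p)}$ and $\rho=p\,\lambda^{1/p}(\tau/2)^{1-1/p}$. We must show that $h_m\le\rho$.

Let $D$ be a strong nodal domain. Replacing $x$ by $-x$ if necessary, we may assume that $D$ is positive. Let $z$ equal $x$ on $D$ and $0$ elsewhere. On each hyperedge, $z$ coincides with $\max\{x,0\}$ or with $0$. Lemma~\ref{lem:slice} with $\delta=0$ therefore gives
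\begin{equation}\label{eq:piece}
\langle y_e,z\rangle=f_e(z)\le f_e(x).
\end{equation}
Substituting this in~\eqref{eq:eig} shows that $Q_p(z)\le\lambda\|z\|^p$.

For $t>0$, let $L_t=\{z>t\}\subseteq D$. Hyperedges with $f_e(z)=0$ contribute nothing to the integral of $\vol(\partial L_t)$ below, and we omit them from the sums. For every other hyperedge,
\[
d\nu_e=w_e(L_t)\,dt\,/\,f_e(z)
\]
is a probability measure on $(0,\infty)$, by~\eqref{eq:coarea}. Its density is constant between consecutive values of $z$ on $e$, and vanishes below the smallest and above the largest value. So $\nu_e$ is a mixture of uniform distributions on intervals $(z_u,z_v)$ with distinct $u,v\in e$. By convexity, the mean of $t^p$ on such an interval is at most $(z_u^p+z_v^p)/2$. Hence
\[
\sum_e\vartheta_e\int t^p\,d\nu_e\le\frac12\sum_e\vartheta_e\sum_{v\in e}z_v^p\le\frac\tau2\|z\|^p .
\]
H\"older's inequality on the pairs $(e,t)$, which is trivial for $p=1$, now gives
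\begin{align*}
\int_0^\infty pt^{p-1}\vol(\partial L_t)\,dt&=p\sum_e\vartheta_e\int f_e(z)\,t^{p-1}\,d\nu_e
\le p\,Q_p(z)^{1/p}\Big(\frac\tau2\|z\|^p\Big)^{1-1/p}\\
&\le\rho\|z\|^p=\rho\int_0^\infty pt^{p-1}\vol(L_t)\,dt .
\end{align*}
Thus some nonempty $L_t$ satisfies $\vol(\partial L_t)\le\rho\vol(L_t)$.

Doing this in every domain gives disjoint nonempty sets $B_1,\dots,B_m$ with $\vol(\partial B_i)\le\rho\vol(B_i)$. As $h_1=0$, we may assume that $m\ge2$. Each $B_i$ of volume at most $\vol(V)/2$ has $c(B_i)\le\rho$. If one set, say $B_1$, is larger, then $B=B_2\cup\dots\cup B_m$ has volume less than $\vol(V)/2$. By submodularity, $\vol(\partial B)\le\sum_{i\ge2}\vol(\partial B_i)\le\rho\vol(B)$. So $c(\bar B)=c(B)\le\rho$, and we replace $B_1$ by $\bar B$. In either case, $h_m\le\rho$.\qed

\section{Remarks on the Conventions}\label{app:conv}

The proofs are complete. This section checks that our two conventions lose nothing compared with~\cite{LM}.

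\textbf{The value of $h_1$.} The convention $h_1=0$ is forced by the lower bound for $k=1$, since on a connected hypergraph the eigenpair $(0,\one)$ has one nodal domain. It does not conceal a difficult case: if $m=1$ and $\lambda>0$, then even $h_2\le\rho$. Indeed, \eqref{eq:eig} with $z=\one$ gives $\sum_v\mu_vg_v=0$. With a single strong domain $D$, this forces $p=1$ and $\vol(D)\le\vol(\bar D)$. The set $B_1\subseteq D$ found above then has $c(B_1)=c(\bar B_1)\le\rho$.

\textbf{Decomposable hyperedges.} Before forming nodal domains, Li and Milenkovic partition each hyperedge $e$ into blocks $K$ such that $w_e(S)=\sum_Kw_e(S\cap K)$ for all $S$. Vertices are then adjacent only if they share a block. If the blocks are taken as the hyperedges of a new hypergraph, our theorems apply to it as they stand. They also hold if the blocks define the domains while the original $Q_p$ and $\triangle_p$ are kept.

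To see this, put $w_K(S)=w_e(S\cap K)$. From $w_e(e)=0$ we get $w_K(K)=0$ for every block. Hence each $w_K$ is symmetric and submodular, and $f_e=\sum_Kf_K$. If $y\in\nabla f_e(x)$, then its restriction $y|_K$ lies in $\cB_K$ by~\eqref{eq:base}. The inequalities $\langle y|_K,x\rangle\le f_K(x)$ add up to an equality, so $y|_K\in\nabla f_K(x)$. Thus Lemma~\ref{lem:slice} applies to each block.

Summing over the blocks gives~\eqref{eq:piece}, which is the only use of adjacency in Appendix~\ref{app:cheeger}. In Appendix~\ref{app:nodal}, identity~\eqref{eq:local} holds on each block, with its own $a$ and $b$. The brackets in~\eqref{eq:mid} become sums over the blocks of $e$, with weights $f_K(x^j)$ that still total $f_e(x)$. This gives~\eqref{eq:ray}. Equality forces $|a-b|f_K(x^0)=0$ on every block, so again $f_e(\beta)=f_e(\beta')=0$, and the proof ends as before.

\end{document}
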